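# An Obstruction to Monotone Coupling from the Past for Column-Local Samplers of Contingency Tables with Three or More Rows

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-rowed contingency tables can be sampled perfectly by monotone coupling from the past (CFTP). Whether a monotone chain exists for more rows was left open. We answer negatively for *column-local* samplers. Such a sampler selects at most $k$ columns without looking at the table, and then applies any kernel that preserves the target distribution and is irreducible on those columns.

Fix $m\ge3$, $k$ and $\varepsilon>0$. Consider $m\times n$ tables with equal column sums $c\ge2$, in which each row holds at least a fraction $\varepsilon$ of the total. For large $n$, uniformly in $c$, every partial order preserved by a column-local sampler of the uniform distribution has $2^{\Omega(n)}$ maximal elements. Monotone CFTP requires a single one. For fixed $c$, the same holds for every distribution given by identical positive cell weights, with exactly one exception, the Fisher–Yates distribution.

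For three rows with distinct even sums and column sums 2, we also rule out every order with a greatest element for the adjacent-column heat-bath chain, even if coupled copies may update different columns.

## 1 Introduction

A Markov chain that is run for a fixed time gives only an approximate sample. The CFTP algorithm of Propp and Wilson [15] gives an exact one, but in its basic form it follows a trajectory from every state. It becomes practical when the updates preserve a partial order with a greatest and a least element, since two trajectories then enclose all the others. Finding such an order is usually the hard part. Excluding one is a different kind of problem, because the order need not have any relation to the coordinates of the model.

A contingency table is a nonnegative integer matrix with prescribed row and column sums. Kijima and Matsui [10] found a monotone chain for two-rowed tables. It resamples two adjacent columns, and it preserves the order given by cumulative sums. The thesis [1], which is our starting point, develops this sampler and a similar one for the discretized Dirichlet distribution.

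**Table 1.1.** Earlier work on sampling contingency tables.

| Work | Tables | Result |
|---|---|---|
| Dyer and Greenhill [7] | two rows | rapid mixing |
| Cryan et al. [5] | fixed number of rows | rapid mixing |
| Kijima and Matsui [10] | two rows | monotone CFTP in polynomial time |
| OpenAI [14] | arbitrary | exact sampling in expected polynomial time |

The thesis closes with two questions about $m\times n$ tables: whether there is a rapidly mixing chain, and whether there is a monotone chain. Efficient sampling has since been achieved [14]. We study the second question, on which we know of no earlier result.

The question has a trivial positive answer unless the chain is restricted. All tables can be listed so that consecutive ones differ in four entries [12], and the lazy walk along this list is monotone and very slow. We therefore consider the column-local samplers of Section 3.1. They include the $\pm1$ walk [6], the $2\times2$ heat-bath chain [5, 7] and the $m$-rowed version of the chain in [10], under any coupling in which the copies use the same columns. Our results are as follows.

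- For a fixed number $m\ge3$ of rows, many columns of equal sum $c\ge2$, and row sums of linear size, an order preserved by a column-local sampler of the uniform distribution has exponentially many maximal elements (Theorem 3.1(a)).
- In this setting, with $c$ fixed, Fisher–Yates is the only distribution with identical positive cell weights that admits column-local monotone CFTP (Theorems 3.1(b) and 3.2).
- For three rows with distinct even sums and column sums 2, the adjacent-column chain remains unsuitable for monotone CFTP under every coupling (Theorem 4.1).

The reason is spectral. With equal column sums, the slowest modes are linear and have multiplicity $m-1$. An invariant order defines a polyhedral cone in this eigenspace, and a difference lying on an edge of the cone can never leave that edge. This is no constraint when $m=2$. When $m\ge3$, it forces the merging of two rows to hide all differences between them, which only Poisson weights allow.

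Earlier negative results concern a particular coupling or order. Dyer and Greenhill [7] showed that their path coupling does not simply extend to three rows. Anderson, Panova and Petrov [2] showed that a natural order fails for a chain on pipe dreams. Perron–Frobenius arguments for monotone chains appear in Nacu [13] and Salez [16]; we add the use of the edges of the cone. Section 4.2 uses Kassabov's method of angles [9], in a form close to Caputo [3] and Fu, Qin and Wang [8]. The last step of Section 3.4 is a variant of the classical characterization of the Poisson law by binomial conditionals [4].

Section 2 gives the general lemma. Section 3 treats column-local samplers, Section 4 treats arbitrary couplings, and Section 5 lists what remains open.

## 2 Monotone Chains and Their Slowest Modes

### 2.1 Monotone matrices

Let $(\mathcal X,\preceq)$ be a finite poset. For distributions $\alpha,\beta$, write $\alpha\preceq\beta$ if $\alpha f\le\beta f$ for every increasing $f$. By Strassen's theorem [17], this holds exactly when $\alpha$ and $\beta$ have a coupling supported on pairs $x\preceq y$.

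A stochastic matrix $T$ is *monotone* if $x\preceq y$ implies $T(x,\cdot)\preceq T(y,\cdot)$. Equivalently, $T$ maps increasing functions to increasing functions. A chain with an order-preserving update function, as used in CFTP, is monotone in this sense.

Products, convex combinations and limits of monotone matrices are monotone. So is the restriction of a monotone matrix to a set that the chain cannot leave. Every function on $\mathcal X$ is a difference of two increasing functions.

### 2.2 The cone of an order

For a vector $\delta$, a *function of $\Psi \bmod \delta$* is a function of $\Psi$ that is invariant under translation along $\delta$.

**Lemma 2.1.** Let $T$ be monotone, and self-adjoint and positive semidefinite in $L^2(\pi)$, where $\pi$ has full support. Let $\Psi$ map $\mathcal X$ to a Euclidean space $V$, with mean zero and nonsingular covariance $\Gamma$. Suppose that the largest eigenvalue $\lambda$ of $T$ on mean-zero functions is positive and has eigenspace $\{\langle\ell,\Psi\rangle:\ell\in V\}$. Let $C$ be the convex cone generated by the vectors $\Psi(y)-\Psi(x)$ with $x\preceq y$.

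(a) $C$ contains no line.

(b) Let $\delta$ span an extreme ray of $C$. Let $\mathcal A$ consist of the functions $f$ such that $f(x)=f(y)$ whenever $x\preceq y$ and $\Psi(y)-\Psi(x)\in\mathbb R_+\delta$. Then $\mathcal A$ is an algebra containing all functions of $\Psi\bmod\delta$. Moreover $T\mathcal A\subseteq\mathcal A$, and
$$\mathrm E\big[f\,\langle\Gamma^{-1}\delta,\Psi\rangle\big]=0\qquad(f\in\mathcal A).\tag{2.1}$$

**Proof.** Put $\ell_f=\Gamma^{-1}\mathrm E[f\Psi]$. The spectral theorem gives
$$\lambda^{-t}(T^tf-\pi f)\to\langle\ell_f,\Psi\rangle\qquad(t\to\infty).\tag{2.2}$$
If $f$ is increasing, so is the limit, and therefore $\langle\ell_f,\cdot\rangle\ge0$ on $C$. These vectors $\ell_f$ span $V$, which proves (a).

For (b), take $x\preceq y$ with $\Psi(y)-\Psi(x)\in\mathbb R_+\delta$, and couple one step so that $X'\preceq Y'$. The vector $\Psi(Y')-\Psi(X')$ lies in $C$, and its mean $\lambda(\Psi(y)-\Psi(x))$ lies on an extreme ray. Hence it lies on that ray almost surely. This proves $T\mathcal A\subseteq\mathcal A$.

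By (2.2), $f\in\mathcal A$ implies $\langle\ell_f,\Psi\rangle\in\mathcal A$. The ray contains one of the finitely many nonzero generators of $C$, so $\langle\ell_f,\delta\rangle=0$. This is (2.1). The remaining assertions are immediate. □

## 3 Column-Local Samplers

### 3.1 The samplers and the main theorems

Let $\Omega$ be the set of $m\times n$ tables with row sums $r=(r_1,\dots,r_m)$ and all column sums equal to $c$. Write $X_j$ for column $j$, and $X_A$ for the columns in $A\subseteq[n]$. A weight $w:\{0,\dots,c\}\to(0,\infty)$ defines
$$\pi(X)\propto\prod_{i,j}w(X_{ij}).$$
The weight $w\equiv1$ gives the uniform distribution. We say that $w$ is of *Poisson type* if $w(t)=\alpha\beta^t/t!$ for some $\alpha,\beta>0$. In that case $\pi$ is the Fisher–Yates distribution.

A *$B$-fibre* is a maximal set of tables that agree outside the columns in $B$. Let $E_B$ be the heat-bath matrix, which resamples from $\pi$ within the current $B$-fibre.

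A *$k$-local sampler* is a family $\mathcal B$ of blocks $B\subseteq[n]$, together with stochastic matrices $K_B$ on $\Omega$, satisfying the following condition.

**Condition 3.1.**

1. The blocks have between 2 and $k$ elements and form a connected hypergraph covering $[n]$.
2. $K_B$ changes only columns in $B$, and $\pi K_B=\pi$.
3. $K_B$ is irreducible on every $B$-fibre.

The sampler *preserves* an order if every $K_B$ is monotone. This holds whenever an order-preserving update function first selects $B$ independently of the state and then performs a step of $K_B$. The kernels may depend on the margins and on the whole table. They need not be reversible or treat the rows symmetrically.

**Theorem 3.1.** Fix $m\ge3$, $k\ge2$ and $\varepsilon>0$. Consider one of the following settings:

(a) $w\equiv1$, and $c\ge2$ is arbitrary;

(b) $c\ge2$ is fixed, and $w$ is fixed and not of Poisson type.

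There is an $n_0$, independent of $c$ in setting (a), such that the following holds for $n\ge n_0$ and $\min_i r_i\ge\varepsilon nc$. Every partial order preserved by a $k$-local sampler has at least $2^{\lfloor\varepsilon n/(2k)\rfloor}$ maximal elements, and at least that many minimal elements.

**Theorem 3.2.** If $w$ is of Poisson type, then for all $m$, $n\ge2$, $c$ and $r$ there is a 2-local sampler whose update function preserves an order with a greatest and a least element. Its expected coalescence time is $O(n^3\log(mnc))$.

The hypothesis $m\ge3$ is necessary by [10]. The hypothesis $c\ge2$ is necessary because every weight is of Poisson type when $c=1$. Item 3 cannot be dropped, as the walk along a list of all tables shows.

### 3.2 Reduction to two groups of columns

**Lemma 3.3.** Let $n>k$, and let a $k$-local sampler preserve $\preceq$. There are disjoint nonempty sets $A,A'$, each of size less than $k$, such that $E_{[n]\setminus A}$ and $E_{[n]\setminus A'}$ are monotone. Moreover, the blocks inside $[n]\setminus A$ form a connected cover of that set.

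**Proof.** By items 2 and 3, $((I+K_B)/2)^t\to E_B$. So $E_B$ is monotone for every $B\in\mathcal B$.

Let $U$ be the union of a connected family of blocks. Since the column sums are equal, heat-bath steps on these blocks can realize every permutation of the columns in $U$. Thus any two of these columns can be brought into one block, altered, and returned. Changes of two columns connect all tables with given margins [6]. Hence the average of these matrices $E_B$ is ergodic on every $U$-fibre. Its powers converge to $E_U$, which is therefore monotone.

Start from any block. Repeatedly add a block that meets the current union and enlarges it, until $[n]$ is covered. Let $A$ consist of the new columns of the last block $B$. Repeat the procedure starting from $B$ to obtain $A'$. Then $A\subseteq B$ and $A'\cap B=\emptyset$. □

Order the possible values of $X_A$ by
$$x\preceq x'\iff\pi(\cdot\mid X_A=x)\preceq\pi(\cdot\mid X_A=x'),$$
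and order the values of $X_{A'}$ in the same way. These are partial orders. By Lemma 3.3, the maps $X\mapsto X_A$ and $X\mapsto X_{A'}$ are increasing. Consequently
$$Lg(x)=\mathrm E[g(X_{A'})\mid X_A=x],\qquad L^*f(y)=\mathrm E[f(X_A)\mid X_{A'}=y]$$
both map increasing functions to increasing functions.

**Proposition 3.4.** In either setting of Theorem 3.1, if $n$ is large enough and $\min_i r_i\ge\varepsilon nc$, then the order on the values of $X_A$ has no greatest element.

Suppose that there are counterexamples with $n\to\infty$. We derive a contradiction in Sections 3.3 and 3.4. Passing to a subsequence, we may assume that:

- $a=|A|$ and $a'=|A'|$ are constant;
- $\mu_n=r/(nc)$ converges to a vector $\mu$ with positive coordinates;
- either $c$ is constant, or $c\to\infty$ and $w\equiv1$.

All limits below are taken along this subsequence, refined when necessary.

### 3.3 The joint law of the two groups

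Let $V=\{v\in\mathbb R^m:\sum_i v_i=0\}$. We identify $V$ with $\mathbb R^d$, $d=m-1$, through the first $d$ coordinates.

Give a single column $x$ the tilted law
$$\nu_n(x)\propto\prod_i w(x_i)e^{\eta_{n,i}x_i/c},\qquad\sum_i\eta_{n,i}=0,$$
where $\eta_n$ is chosen so that $x/c$ has mean $\mu_n$. Then $\pi$ is the law of $n$ independent such columns, conditioned on having sum $r$.

The vectors $\eta_n$ are bounded. This is clear for constant $c$. For $w\equiv1$, let $i$ and $j$ index the smallest and largest tilts. Given $x_i+x_j$, the entry $x_i$ is truncated geometric, which gives $\mu_{n,i}\le1/(\eta_{n,j}-\eta_{n,i})$.

We may therefore assume $\eta_n\to\eta$. The law of $x/c$ converges to a law $\nu$ with nonsingular covariance $\Sigma$ on $V$. If $c\to\infty$, then $\nu$ has density proportional to $\exp(\sum_i\eta_iz_i)$ on the simplex.

Put
$$u=\sum_{j\in A}(X_j/c-\mu_n),\qquad v=\sum_{j\in A'}(X_j/c-\mu_n).$$

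**Lemma 3.5.** For large $n$, there is a smooth function $U=U_n$ such that
$$\pi(X_A=x,\,X_{A'}=y)\propto\nu_n^{\otimes a}(x)\,\nu_n^{\otimes a'}(y)\,e^{U(u(x)+v(y))}.\tag{3.1}$$
It is defined on any prescribed bounded subset of $V$, and uniformly there
$$n\nabla^2U\to-\Sigma^{-1},\qquad\nabla^jU=o(n^{-j/2})\quad(j=1,3,4).\tag{3.2}$$

**Proof.** Let $\varphi_n$ be the characteristic function of $x/c-\mu_n$. Let $D_n$ be the period cube of the lattice $c^{-1}\mathbb Z^d$, centred at the origin. We claim that, for some $\kappa>0$ and all large $n$,
$$|\varphi_n(\xi)|\le(1+\kappa|\xi|^2)^{-1/2}\qquad(\xi\in D_n).\tag{3.3}$$

Near the origin, this follows from bounded support and convergence of the covariances. On bounded sets away from the origin, it follows from locally uniform convergence to a characteristic function of modulus less than one.

It remains to treat large $\xi$ when $c\to\infty$. Translation by $e_j-e_m$ changes $\nu_n$ by $O(1/c)$ in total variation. Hence $|\varphi_n(\xi)|\,|1-e^{i\xi_j/c}|=O(1/c)$ for every $j$. This gives $|\varphi_n(\xi)|=O(1/|\xi|)$ on $D_n$ and proves (3.3).

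Define the real function
$$q_n(s)=\int_{D_n}\varphi_n(\xi)^{n-a-a'}e^{i\langle\xi,s\rangle}\,d\xi .$$
Fourier inversion gives (3.1) with $q_n$ in place of $e^U$. Substitute $\xi/\sqrt n$ for $\xi$ and use (3.3) for dominated convergence. It follows that $n^{d/2}q_n(\sqrt n\,z)$ converges uniformly, with its first four derivatives, to a positive multiple of $e^{-\langle z,\Sigma^{-1}z\rangle/2}$. Taking $U=\log q_n$ proves (3.2). □

In particular, $X_A$ has full support. Exchangeability of the columns gives the exact identities
$$Lv=-\frac{a'}{n-a}\,u,\qquad L^*u=-\frac{a}{n-a'}\,v.\tag{3.4}$$

**Lemma 3.6.** For large $n$, Lemma 2.1 applies to $T=LL^*$ and $\Psi=u$.

**Proof.** The matrix $T$ is monotone, self-adjoint and positive semidefinite. By (3.4), the coordinates of $u$ are eigenfunctions with eigenvalue $aa'/((n-a)(n-a'))$. By (3.2),
$$U(u+v)=U(u)+U(v)-U(0)-\langle u,\Sigma^{-1}v\rangle/n+o(1/n).$$
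So the joint law of $(X_A,X_{A'})$ has the following density with respect to the product of its marginals:
$$\beta(x)\beta'(y)\big(1-\langle u,\Sigma^{-1}v\rangle/n+o(1/n)\big).$$
This density averages to one in each variable, so we may normalize $\beta,\beta'=1+O(1/n)$. It then equals
$$\beta(x)+\beta'(y)-1-\langle u,\Sigma^{-1}v\rangle/n+o(1/n),$$
uniformly in $x$ and $y$.

Let $f$ be orthogonal to the constants and to $u$. Then $L^*f$ is a constant plus $o(1/n)\|f\|$, and it has mean zero. Thus $\langle f,Tf\rangle=\|L^*f\|^2=o(n^{-2})\|f\|^2$. The linear eigenvalue is therefore strictly the largest on mean-zero functions. □

### 3.4 The consequences of a greatest element

Let $x^*$ be the greatest value of $X_A$, and let $C$ be the cone of Lemma 2.1.

**Lemma 3.7.** After renumbering the rows, every column of $x^*$ equals $ce_1$, and the following holds with $\delta=e_1-e_2$. If $x$ is supported on rows 1 and 2, then $v\bmod\delta$ has the same conditional law given $X_A=x$ as given $X_A=x^*$.

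**Proof.** We first show that every extreme ray of $C$ is spanned by a vector $e_i-e_j$.

Suppose that $\delta$ spans an extreme ray and has at least three nonzero coordinates. The values of $u$ lie in a simplex with vertices $a(e_j-\mu_n)$. The line through vertex $j$ in direction $\delta$ meets the simplex only at that vertex, unless $\delta$ or $-\delta$ has its only negative coordinate at $j$. This exception occurs for at most one $j$.

For every other $j$, apply (2.1) to the indicator of that line. We obtain $\langle\Gamma^{-1}\delta,e_j-\mu_n\rangle=0$. Any $m-1$ of the vectors $e_j-\mu_n$ span $V$, so $\delta=0$, a contradiction.

Next, $C$ contains $u(x^*)-u(x)$ for every $x$. If two rows $i,j$ of $x^*$ were nonzero, then $C$ would contain both $e_i-e_j$ and $e_j-e_i$, contrary to Lemma 2.1(a). So we may assume that $x^*$ is supported on row 1. Then $e_1-e_2\in C$. Decomposing this vector into extreme rays, we find one spanned by some $e_1-e_j$. Renumber so that $j=2$.

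Finally, let $x$ be supported on rows 1 and 2. Since $x\preceq x^*$, the corresponding conditional laws of $X_{A'}$ can be coupled so that $Y\preceq Y^*$. Whenever $y\preceq y^*$, Strassen's theorem gives $L^*u(y^*)-L^*u(y)\in C$. By (3.4), it follows that $v(Y)-v(Y^*)\in C$. Its mean is
$$\frac{a'}{n-a}\big(u(x^*)-u(x)\big)\in\mathbb R_+\delta .$$
By extremality, $v(Y)-v(Y^*)\in\mathbb R_+\delta$ almost surely. □

**Lemma 3.8.** Let $z$ have law $\nu$, and put $Z=z-\mu$ and $\theta=\Sigma^{-1}\delta$. Then $\mathrm E[\langle\theta,Z\rangle\mid Z\bmod\delta]=0$, and $\mathrm E[\langle\theta,Z\rangle^2\mid Z\bmod\delta]$ is an affine function of $Z\bmod\delta$.

**Proof.** Let $\rho_n$ be the law of $v$ under $\nu_n^{\otimes a'}$. Its limit $\rho$ is the law of a sum $Y$ of $a'$ independent copies of $Z$. We first prove the assertions for $Y$.

For $0\le t\le1$, put $u_t=u(x^*)-t\delta$ and
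$$Q_t(dy)\propto e^{U(u_t+y)}\rho_n(dy),\qquad h_t(y)=\partial_\delta U(u_t+y).$$
Let $g_n$ be uniformly bounded functions of $y\bmod\delta$, and put $F(t)=Q_tg_n$. By (3.1) and Lemma 3.7,
$$F(0)=F(1/c)=F(2/c).$$
Here we use $c\ge2$. By Rolle's theorem, $F'(t_1)=F''(t_2)=0$ for some $t_1,t_2\in[0,1]$. Differentiation gives
$$F'=-\mathrm{Cov}_{Q_t}(g_n,h_t),$$
$$F''=\mathrm{Cov}_{Q_t}(g_n,\partial_\delta h_t)+\mathrm{Cov}_{Q_t}\big(g_n,(h_t-Q_th_t)^2\big).\tag{3.5}$$

Put $\theta_n=-n\nabla^2U(0)\delta$, so that $\theta_n\to\theta$. By (3.2) and Taylor's theorem, uniformly in $t$ and $y$,
$$\frac{dQ_t}{d\rho_n}=1+o(n^{-1/2}),\qquad h_t(y)=\mathrm{const}-\frac{\langle\theta_n,y\rangle}{n}+o(n^{-3/2}),$$
$$\partial_\delta h_t(y)=\mathrm{const}+\langle b_n,y\rangle+o(n^{-2}),\qquad b_n=o(n^{-3/2}).$$
The constants do not depend on $y$. Thus $F'(t_1)=0$ gives
$$\mathrm{Cov}_{\rho_n}(g_n,\langle\theta_n,y\rangle)=o(n^{-1/2}).\tag{3.6}$$
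Taking a fixed continuous $g_n$ and passing to the limit proves the first assertion for $Y$.

Now let $g$ be a continuous function of $y\bmod\delta$ that is uncorrelated under $\rho$ with every $\langle\ell,y\rangle$, $\ell\perp\delta$. Choose $\ell_n\perp\delta$ with $\ell_n\to0$ so that $g_n=g-\langle\ell_n,y\rangle$ has the same property under $\rho_n$.

Since $\langle\theta,\delta\rangle>0$, the vector $\theta$ and the hyperplane $\delta^\perp$ span $V$. Hence (3.6) implies $\mathrm{Cov}_{Q_t}(g_n,y)=o(n^{-1/2})$. The first term of $F''$ in (3.5) is therefore $o(n^{-2})$, and
$$0=n^2F''(t_2)\to\mathrm{Cov}_\rho\big(g,\langle\theta,y\rangle^2\big).$$
As this holds for all such $g$, we get $\mathrm E[\langle\theta,Y\rangle^2\mid Y\bmod\delta]=\alpha+\langle\beta,Y\rangle$ for some $\alpha\in\mathbb R$ and $\beta\perp\delta$.

To pass from $Y$ to $Z$, let $\Lambda(\xi)=\log\mathrm Ee^{\langle\xi,Z\rangle}$. Test the two identities for $Y$ against $e^{\langle\xi,Y\rangle}$ with $\xi\perp\delta$. This gives
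$$\partial_\theta\Lambda(\xi)=0,\qquad\partial_\theta^2\Lambda(\xi)=\alpha/a'+\partial_\beta\Lambda(\xi).$$
By uniqueness of Laplace transforms, these are the required identities for $Z$. □

**Proof of Proposition 3.4.** The coordinate $z_1$ is a multiple of $\langle\theta,Z\rangle$ plus an affine function of $Z\bmod\delta$. By Lemma 3.8, its conditional mean and variance given $(z_3,\dots,z_m)$ are affine in these coordinates.

The conditional law of $z_1$ depends only on $s=z_1+z_2$. Since $m\ge3$, the variable $s$ takes every value in its range from 0 to 1. Hence the conditional mean and variance are affine functions of $s$.

If $c\to\infty$, the conditional law has a positive density on $[0,s]$. Its variance is continuous in $s$, positive, and at most $s^2/4$. Such a function is not affine.

If $c$ is constant, return to unscaled entries. For some $p\in(0,1)$,
$$\Pr(x_1=t\mid x_1+x_2=s)\propto w(t)\,w(s-t)\,p^t(1-p)^{s-t}\qquad(0\le s\le c).$$
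The cases $s=0,1$ show that the mean is $ps$ and the variance is $p(1-p)s$ for every $s$.

Multiplying $w$ by a geometric sequence, assume $w(0)=w(1)=1$. Since $w$ is not of Poisson type, there is a least $s\ge2$ with $\tau=s!\,w(s)-1\ne0$. At this level, the conditional law is proportional to the binomial law $\mathrm{Bin}(s,p)$ plus a mass $\tau p^s$ at $s$ and a mass $\tau(1-p)^s$ at $0$.

The identity for the mean gives $p^s(1-p)=(1-p)^sp$, so $p=1/2$. The identity for the variance then gives $\tau(s^2-s)=0$. This is a contradiction. □

**Proof of Theorem 3.1.** Apply Lemma 3.3, and Proposition 3.4 with $\varepsilon/2$ in place of $\varepsilon$. The order on the values of $X_A$ has at least two maximal elements. For each of them, say $x$, the set $\{X:X_A=x\}$ is upward closed in $\Omega$.

Each such set is a space of tables on fewer columns. The blocks inside $[n]\setminus A$ form a $k$-local sampler on it, and this sampler preserves the induced order. We can therefore repeat the argument within each set.

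In $\lfloor\varepsilon n/(2k)\rfloor$ rounds, at most $\varepsilon n/2$ columns are removed. At least $n/2$ columns remain, and every remaining row sum is at least $\varepsilon nc/2$. So Proposition 3.4 applies in every round.

We obtain $2^{\lfloor\varepsilon n/(2k)\rfloor}$ disjoint nonempty upward closed sets. Each contains a maximal element of $\Omega$. Reversing the order gives the assertion for minimal elements. □

### 3.5 The Fisher–Yates distribution

The following construction adapts Wilson's height-function analysis of adjacent transpositions [18]. We include it to show that the exception in Theorem 3.1 is real.

**Proof of Theorem 3.2.** Put $H(i,j)=\sum_{i'\le i,\,j'\le j}X_{i'j'}$, and order tables by pointwise comparison of $H$. The north-west and north-east corner rules give the greatest and least tables.

Choose $j\in[n-1]$ and a $c$-element set $S\subseteq[2c]$ uniformly. For every $i$, replace $H(i,j)$ by
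$$H(i,j-1)+\big|S\cap[1,\,H(i,j+1)-H(i,j-1)]\big|.$$
The new column $j$ is multivariate hypergeometric, so this is a step of $E_{\{j,j+1\}}$. The map $t\mapsto|S\cap[1,t]|$ is nondecreasing and 1-Lipschitz. Hence the update preserves the order.

The expected new height is the average of its two neighbours. For the two extreme trajectories, let
$$\Phi=\sum_{i,j}j(n-j)\big(H^+(i,j)-H^-(i,j)\big).$$
One step changes $\Phi$ in expectation by
$$-\frac1{n-1}\sum_{i,j}\big(H^+(i,j)-H^-(i,j)\big)\le-\frac{4\Phi}{n^2(n-1)}.$$
Initially $\Phi\le mn^4c$, and $\Phi\ge1$ until coalescence. The bound follows. □

## 4 The Adjacent-Column Chain under Arbitrary Couplings

### 4.1 The chain and the theorem

Theorem 3.1 assumes that coupled copies select the same columns. We now remove this assumption for the chain of [10] on a family of three-rowed tables.

Throughout this section, $m=3$, $c=2$ and $\pi$ is uniform. For positive numbers $p_1,\dots,p_{n-1}$ with sum one, let
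$$P=\sum_{j=1}^{n-1}p_jE_{\{j,j+1\}}.$$

**Theorem 4.1.** If $r_1,r_2,r_3$ are distinct positive even integers, then $P$ is not monotone for any partial order with a greatest element.

### 4.2 The slowest modes

**Lemma 4.2.** For a uniform $3\times3$ table with column sums 2 and any row sums $s$, let $Mf(x)=\mathrm E[f(X_2)\mid X_1=x]$. This self-adjoint operator has eigenvalue $-1/2$ on centred linear functions. On the orthogonal complement of the affine functions, all its eigenvalues lie in $(-1/2,1/2)$.

**Proof.** The first assertion follows from exchangeability.

We have $M(x,y)=\mathbf 1[x+y\le s]/D(x)$, where $D(x)$ counts the columns $y\le s-x$. Therefore
$$\operatorname{tr}M^2=\sum_{x+y\le s}\frac1{D(x)D(y)}.$$
The table below lists all cases up to a permutation of the rows. The symbol $ij$ denotes the column $e_i+e_j$. The last entry is the trace minus the contribution of the affine functions.

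| $s$ | columns $x$, with $D(x)$ | $\operatorname{tr}M^2$ | remainder |
|---|---|---|---|
| (6,0,0) | 11 (1) | 1 | 0 |
| (5,1,0) | 11 (2), 12 (1) | 5/4 | 0 |
| (4,2,0) | 11 (3), 12 (2), 22 (1) | 49/36 | 1/9 |
| (3,3,0) | 11 (2), 12 (3), 22 (2) | 23/18 | 1/36 |
| (4,1,1) | 11 (4), 12 (2), 13 (2), 23 (1) | 25/16 | 1/16 |
| (3,2,1) | 11 (4), 12 (4), 13 (3), 22 (2), 23 (2) | 77/48 | 5/48 |
| (2,2,2) | 11, 22, 33 (3 each); 12, 13, 23 (4 each) | 83/48 | 11/48 |

Every remainder is less than $1/4$. □

Let $G$ be the $(n-1)\times(n-1)$ matrix with 1 on the diagonal, $-1/2$ next to it, and 0 elsewhere. By the Perron–Frobenius theorem, the least eigenvalue $\gamma\in(0,1)$ of $G\operatorname{diag}(p)$ is simple and has a positive eigenvector $\alpha$. Put
$$h_j=X_1+\dots+X_j-jr/n,\qquad\Psi=\sum_j\alpha_jh_j .$$

**Lemma 4.3.** Lemma 2.1 applies to $T=P$ and this $\Psi$, whenever $P$ is monotone.

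**Proof.** The matrix $P$ is an average of orthogonal projections, and it is irreducible. Put $Q_j=I-E_{\{j,j+1\}}$. We have $Q_jh_j=h_j-(h_{j-1}+h_{j+1})/2$, and $Q_jh_l=0$ for $l\ne j$. Hence $(I-P)\Psi=\gamma\Psi$.

If $|l-j|\ge2$, the projections commute, so $\langle Q_lf,Q_jf\rangle=\|Q_lQ_jf\|^2\ge0$. For neighbouring indices we claim
$$\langle Q_jf,Q_{j+1}f\rangle\ge-\tfrac12\|Q_jf\|\,\|Q_{j+1}f\|.\tag{4.1}$$

On a $\{j,j+1,j+2\}$-fibre, the two heat-bath operators project onto the functions of $X_{j+2}$ and of $X_j$. An orthonormal basis of mean-zero eigenfunctions $g$ of $M$ gives mutually orthogonal planes $\operatorname{span}\{g(X_j),g(X_{j+2})\}$. On each plane, $Q_j$ and $Q_{j+1}$ project onto two lines. The cosine of their angle is the modulus of the eigenvalue. Both projections vanish on constants, and both are the identity on the remaining space.

Lemma 4.2 and the Cauchy–Schwarz inequality now give (4.1). If both norms are nonzero, equality requires $f$ to be affine on every such fibre.

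Let $(I-P)f=\beta f$ with $\beta>0$ and $f\neq0$. Put $y_j=p_j\|Q_jf\|$. Then
$$\beta^2\|f\|^2=\sum_{l,j}p_lp_j\langle Q_lf,Q_jf\rangle\ge y^{\mathsf T}Gy\ge\gamma\sum_j\frac{y_j^2}{p_j}=\gamma\beta\|f\|^2 .$$
Thus $\beta\ge\gamma$. If $\beta=\gamma$, then $y$ is a positive extremal vector. In that case $f$ is affine on all three-column fibres of the kind above, and $Q_lQ_jf=0$ for $|l-j|\ge2$.

It remains to identify such an $f$. Fix $j$ and two rows $i,i'$. Let $\mathcal S$ be the set of tables in which both rows are nonzero on columns $\{j,j+1\}$. For $X\in\mathcal S$, the function $f$ is affine on the $\{j,j+1\}$-fibre of $X$. Let $\sigma(X)$ be its slope in the direction that adds $e_i-e_{i'}$ to $h_j$.

The two properties of $f$ show that $\sigma$ is unchanged by any adjacent-column update that stays in $\mathcal S$. These updates connect $\mathcal S$. Indeed, we can make column $j$ equal to $e_i+e_{i'}$. Swapping this column between positions $j$ and $j+1$ lets us update any two consecutive columns among the other $n-1$. Hence $\sigma$ is constant.

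Some $\{j,j+1\}$-fibre involves all three rows, so these slopes equal $\langle\ell_j,e_i-e_{i'}\rangle$ for a single $\ell_j\in V$. Then $f-\sum_j\langle\ell_j,h_j\rangle$ is invariant under all updates, and is therefore constant. Since $\gamma$ is simple, $\ell_j=\alpha_j\ell$ for some $\ell$. □

### 4.3 Excluding the edges of the cone

**Lemma 4.4.** Let $\sum_t b_tx^t$ be a product of at least two factors, each equal to $1+x$ or $1+x+x^2$, and let $D$ be its degree. Then $b_t=b_{D-t}$ and $b_0<b_1<\dots<b_{\lfloor D/2\rfloor}$.

**Proof.** Check the three products of two factors. After one more multiplication, the successive differences are $b_t-b_{t-2}$ or $b_t-b_{t-3}$. Up to the new midpoint, the index $t$ is strictly closer to $D/2$ than the other index. □

**Proof of Theorem 4.1.** Suppose that $P$ is monotone for an order with a greatest element. Since $\Psi$ is not constant, the cone $C$ is nonzero and has an extreme ray $\mathbb R_+\delta$.

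Let $\theta=\Gamma^{-1}\delta$, and let $\ell\ne0$ be orthogonal to $\delta$. We represent these linear functionals on $V$ by vectors in $\mathbb R^3$, modulo constant vectors. Put $\psi=\langle\theta,\Psi\rangle$ and $Z=\langle\ell,\Psi\rangle$. By Lemma 2.1, $Z\in\mathcal A$, and $\psi$ is orthogonal to $\mathcal A$.

*Case 1: the coordinates of $\ell$ are distinct.* Renumber the rows so that $\ell_1>\ell_2>\ell_3$.

Let $(X,X')$ be a stationary transition. An update of columns $j,j+1$ changes $\Psi$ by $\alpha_jJ$, where $J=X'_j-X_j$. The law of $J$ is symmetric and does not depend on $j$.

For every $q$, the function $\mathrm E[(Z(X')-Z(X))^q\mid X]$ belongs to $\mathcal A$. For odd $q$, reversibility gives
$$0=\mathrm E\big[\psi(X)(Z(X')-Z(X))^q\big]=-\tfrac12\sum_jp_j\alpha_j^{q+1}\,\mathrm E\big[\langle\theta,J\rangle\langle\ell,J\rangle^q\big].$$
For even $q$, the last expectation vanishes by symmetry. Hence
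$$\mathrm E\big[\langle\theta,J\rangle\mid\langle\ell,J\rangle\big]=0 .$$

The largest value of $\langle\ell,J\rangle$ is attained only at $J=2e_1-2e_3$. So $\theta_1=\theta_3$, and $\langle\theta,J\rangle$ is a nonzero multiple of $J_2$. The next largest value can be attained only at $2e_1-e_2-e_3$ or at $e_1+e_2-2e_3$. These have $J_2=-1$ and $J_2=1$, so both must attain it, with equal probabilities.

Let $W(s)$ count the tables with $n-2$ columns and row sums $s$. The two probabilities are
$$\frac{W(r_1-2,\,r_2-1,\,r_3-1)}{4|\Omega|}\qquad\text{and}\qquad\frac{W(r_1-1,\,r_2-1,\,r_3-2)}{4|\Omega|}.$$
For each fixed second row, the two counts are the coefficients $b_{r_3-1}$ and $b_{r_3-2}$ of a product as in Lemma 4.4, of degree $r_1+r_3-3$. They differ, with the sign of $r_1-r_3$. This is a contradiction.

*Case 2: two coordinates of $\ell$ are equal.* Renumber and rescale so that $\ell=e_3$. Normalize $\theta$ so that $\sum_i\theta_ir_i=0$. Put $\omega_j=\alpha_j+\dots+\alpha_{n-1}$, with $\omega_n=0$. These numbers strictly decrease, and
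$$\psi=\sum_j\omega_j\langle\theta,X_j\rangle,\qquad\sum_j\langle\theta,X_j\rangle=0,\qquad Z=\sum_j\omega_jX_{3j}+\mathrm{const}.$$

Let $l=r_3/2$. The function $Z$ is largest exactly on the set $T_0$ where row 3 fills the first $l$ columns. Let $T_1$ be the set where row 3 is $(2,\dots,2,1,1,0,\dots,0)$, with its ones in columns $l$ and $l+1$. Then
$$T_1=\{P\mathbf 1_{T_0}>0\}\cap\{Z=\max Z-\alpha_l\}.$$
Both indicators belong to $\mathcal A$, so $\psi$ has conditional mean zero on both sets.

On $T_0$, the last $n-l$ columns are exchangeable. Thus
$$0=\mathrm E[\psi\mid T_0]=2l\theta_3\Big(\frac1l\sum_{j\le l}\omega_j-\frac1{n-l}\sum_{j>l}\omega_j\Big).$$
Hence $\theta_3=0$, and we may take $\theta=(r_2,-r_1,0)$.

On $T_1$, let $\zeta$ be the common mean of $\langle\theta,X_l\rangle$ and $\langle\theta,X_{l+1}\rangle$. Put $N=n-l-1=(r_1+r_2)/2-1\ge2$. Then
$$0=\mathrm E[\psi\mid T_1]=\zeta\Big(\omega_l+\omega_{l+1}-\frac2N\sum_{j>l+1}\omega_j\Big),$$
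so $\zeta=0$.

Write $R(x)=(1+x)(1+x+x^2)^N=\sum_t R_tx^t$. The remaining unit of column $l$ lies in row 1 or row 2, with odds $R_{r_1-1}:R_{r_1}$. Therefore $\zeta=0$ means $r_1R_{r_1}-r_2R_{r_1-1}=0$. The left side is the coefficient of $x^{r_1-1}$ in
$$(1+x)R'(x)-(2N+1)R(x)=N(x-1)\sum_tb_tx^t,$$
where $\sum_tb_tx^t=(1+x)(1+x+x^2)^{N-1}$. So $b_{r_1-2}=b_{r_1-1}$. By Lemma 4.4, this forces $r_1=N+1=r_2$, a contradiction. □

## 5 Conclusion

Fix the number of rows, at least three, and take many columns of equal sum $c\ge2$ with row sums of linear size. We have shown that no column-local sampler of the uniform distribution supports monotone CFTP on such tables. The construction of [1, 10] therefore cannot be extended to them by changing the order, the column blocks, or the irreducible update inside a block. For fixed $c$ and identical positive cell weights, the Fisher–Yates distribution is the only exception. Transposition gives the same statements for row-local samplers of tall tables.

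The theorems do not exclude every possible monotone chain. They leave open:

- rapidly mixing chains whose kernels are reducible on their blocks;
- unequal column sums, and a number of rows that grows with $n$;
- couplings that select different columns in different copies, beyond the margins and chains of Theorem 4.1.

They also place no restriction on bounding-chain forms of CFTP, which need no order on the tables.

## References

[1] Thesis on monotone CFTP for two-rowed contingency tables and the discretized Dirichlet distribution (in Japanese), Chapters 3–5. See [10, 11] for related published work.

[2] D. Anderson, G. Panova and L. Petrov, Computation and sampling for Schubert specializations, arXiv:2603.20104.

[3] P. Caputo, On the spectral gap of the Kac walk and other binary collision processes, *ALEA* 4 (2008), 205–222.

[4] S. D. Chatterji, Some elementary characterizations of the Poisson distribution, *Amer. Math. Monthly* 70 (1963), 958–964.

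[5] M. Cryan, M. Dyer, L. A. Goldberg, M. Jerrum and R. Martin, Rapidly mixing Markov chains for sampling contingency tables with a constant number of rows, *SIAM J. Comput.* 36 (2006), 247–278.

[6] P. Diaconis and A. Gangolli, Rectangular arrays with fixed margins, in *Discrete Probability and Algorithms*, Springer, 1995, 15–41.

[7] M. Dyer and C. Greenhill, A genuinely polynomial-time algorithm for sampling two-rowed contingency tables, *ICALP* 1998, 339–350.

[8] W. Fu, Q. Qin and G. Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636.

[9] M. Kassabov, Subspace arrangements and property T, arXiv:0911.1983.

[10] S. Kijima and T. Matsui, Polynomial time perfect sampling algorithm for two-rowed contingency tables, METR 2003-15; *Random Structures Algorithms* 29 (2006), 243–256.

[11] S. Kijima and T. Matsui, Rapidly mixing chain and perfect sampler for logarithmic separable concave distributions on simplex, *DMTCS Proc.* AD (2005), 371–382.

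[12] D. E. Knuth, *The Art of Computer Programming*, Vol. 4A, Addison-Wesley, 2011, exercises of Section 7.2.1.3.

[13] Ş. Nacu, Glauber dynamics on the cycle is monotone, *Probab. Theory Related Fields* 127 (2003), 177–185.

[14] OpenAI, Exact uniform sampling of contingency tables with arbitrary margins, preprint, 2026, github.com/openai/math.

[15] J. G. Propp and D. B. Wilson, Exact sampling with coupled Markov chains and applications to statistical mechanics, *Random Structures Algorithms* 9 (1996), 223–252.

[16] J. Salez, Spectral gap and curvature of monotone Markov chains, arXiv:2305.04688.

[17] V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965), 423–439.

[18] D. B. Wilson, Mixing times of lozenge tiling and card shuffling Markov chains, *Ann. Appl. Probab.* 14 (2004), 274–325.
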